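# How Far Can Fourier-Wavelet Deconvolution Go? Worst-Case Limits of ForWaRD and of Schemes Between WVD and VWD

Claude

*Autonomous unpublished manuscript*

*Abstract*—Fourier-wavelet regularized deconvolution (ForWaRD) filters a blurred image and then thresholds its wavelet coefficients. We determine, up to logarithmic factors, the least worst-case mean-squared error (MSE) that this architecture can reach on images of bounded variation, in white Gaussian noise of level $\sigma$, using hard thresholding and data-independent parameters. For every blur, the answer is an explicit modulus of continuity of the individual wavelet coefficients. We then consider a fixed blur at small $\sigma$, with the image side between $1/\sigma$ and a power of $1/\sigma$. For box-car and hyperbolic blurs, ForWaRD is nearly minimax. For a blur with simple spectral zeros on strictly curved closed contours, such as a small out-of-focus disc, it is not. There, the best Fourier shrinkage gives MSE $\sigma^{8/11}$, and a filter whose gain slightly exceeds one gives $\sigma^{3/4}$. No scheme made of polylogarithmically many filters, a pointwise nonlinearity, and a linear synthesis, all of polynomial size, improves the exponent $3/4$, although a convex program reaches $\sigma^{4/5}$. Hence, no such scheme lying between the wavelet-vaguelette and vaguelette-wavelet methods is rate-optimal for all blurs.

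*Index Terms*—Deblurring, lower bounds, modulus of continuity, ringing, wavelet-vaguelette.

## I. INTRODUCTION

Many fast deblurring methods contain a single nonlinear step. Wavelet-vaguelette deconvolution (WVD) inverts the blur and then thresholds [2]. The vaguelette-wavelet decomposition (VWD) reverses this order [3]. The ForWaRD algorithm of Neelamani, Choi, and Baraniuk [1] regularizes the inversion, so that it also applies when the frequency response has zeros.

The optimality proof in [1] concerns scale-invariant blurs, for which the WVD is already optimal. Beyond that case, its authors conjecture that ForWaRD is optimal for hyperbolic blurs, and they ask for a universal scheme between the WVD and the VWD. This paper addresses both questions by locating the limits of the architecture.

### A. Problem Statement

Images are real arrays on $\mathbb Z_N^2$, where $N=2^L$ and $L\ge1$. We observe
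$$y=Hx+\sigma\gamma, \tag{1}$$
where $\sigma>0$, $\gamma$ is standard white Gaussian noise, and $H$ is a known *filter*, that is, a real circular convolution. A filter and its frequency response share the same letter. Norms are unnormalized, so the discrete Fourier transform (DFT) $X$ of $x$ satisfies $\|x\|_2^2=N^{-2}\sum_f|X(f)|^2$. The frequencies $f$ form a grid in $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$.

Let $\|\nabla x\|_1$ be the sum of the absolute horizontal and vertical differences of $x$. The image class and the *risk* of an estimate are
$$\Theta:=\{x:\|\nabla x\|_1\le1,\ \|x\|_2\le1\},\qquad R(\hat x):=\sup_{x\in\Theta}\mathbb E\|\hat x-x\|_2^2 .$$
Other radii follow by rescaling $\sigma$. The minimax risk is $R_*:=\inf R(\hat x)$.

We write $\lesssim$ and $\asymp$ for inequality and equality up to constants independent of $N$ and $\sigma$, and $\approx$ for equality up to constants and powers of $L$.

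### B. Tandem Fourier and Wavelet Processing

Let $\{\psi_{b,\ell}\}$ be an orthonormal wavelet basis with subbands $b$ and locations $\ell$. A *ForWaRD estimate* is
$$\hat x=\sum_{b,\ell}\eta_{t_b}\big(\langle Gy,\psi_{b,\ell}\rangle\big)\psi_{b,\ell},\qquad \eta_t(z):=z\,\mathbf 1_{\{|z|>t\}}. \tag{2}$$
The filter $G$ and the thresholds $t_b\ge0$ may depend on $H$, $\sigma$, and $N$, but not on the data.

The *gain* is $\lambda:=GH$. Fourier shrinkage in the sense of [1], including Tikhonov regularization, has $0\le\lambda(f)\le1$. Let $R_S$ be the infimum of the risk of (2) under this restriction, and $R_F$ the infimum over all filters.

### C. Main Results

Our first result evaluates $R_F$ for every blur, up to powers of $L$. It is governed by the largest wavelet coefficient that an image in $\Theta$ can have while its blurred version stays below the noise.

Our other results concern fixed blurs with spectral zeros, under the assumptions of Section IV-A. Table I gives them for simple zeros.

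**TABLE I. Risk up to logarithmic factors when the zeros of $H$ are simple**

| Estimates allowed | Straight zero lines | Curved zero contours |
|---|---|---|
| ForWaRD with Fourier shrinkage | $\sigma^{2/3}$ | $\sigma^{8/11}$ |
| ForWaRD with any filter | $\sigma^{2/3}$ | $\sigma^{3/4}$ |
| Single-stage, polylogarithmically many channels, polynomial size | $\sigma^{2/3}$ | $\sigma^{3/4}$ |
| All estimates | $\sigma^{2/3}$ | at most $\sigma^{4/5}$ |

Thus, on curved zeros, a change of filter improves ForWaRD by a power of $\sigma$. After that change, a post-filter, another wavelet basis, or another pointwise rule cannot improve the exponent, although it is not the minimax one.

### D. Related Work

Kalifa and Mallat [4] obtained minimax results for hyperbolic blurs by thresholding in mirror wavelets. Box-car blurs of irrational width are treated in [8], [9]. Del Álamo and Munk [7] found near-minimax rates for bounded variation images under operators that admit a WVD. These works do not treat curved zero sets.

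The role of the modulus of continuity in estimating one linear functional is due to Donoho [5]. Juditsky and Nemirovski [6] combine coordinatewise moduli with an $\ell_p$ constraint to bound the risk of their polyhedral estimates. Theirs is the closest antecedent of the upper bound in Proposition 1. We show that one Fourier filter, built by cycle spinning [10], realizes such a bound. We also prove the converse for the ForWaRD architecture, including cases in which the bound is not minimax.

Several tools are borrowed. The test image in Proposition 4 is Knapp's example from Fourier restriction theory [11]. Low-degree polynomial approximation has been used for lower bounds on shallow networks with bounded weights [13]. The comparison estimate in Proposition 5 is a polyhedral estimate in the spirit of [6], [7], and its analysis adapts Fefferman's planar $L^4$ argument [12]. To our knowledge, the lower bounds in Propositions 1, 3, and 4 and the gain from overshoot are new.

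### E. Paper Organization

Section II records two facts about thresholding. Section III treats arbitrary blurs, and Section IV treats blurs with zeros. Section V covers schemes between the WVD and the VWD, and Section VI concludes. The proofs are in Appendices A–F.

## II. BACKGROUND ON WAVELET THRESHOLDING

### A. Wavelet Basis

There are $3L+1$ subbands, including the scaling coefficient. Subband $b$ has level $j_b\in\{1,\dots,L\}$ and consists of the $N_b=N^24^{-j_b}$ shifts of an image $\psi_b$ by multiples of $2^{j_b}$. We assume the usual size estimates
$$\|\nabla\psi_b\|_1\lesssim1,\qquad\|\psi_b\|_1\lesssim2^{j_b},\qquad\sum_\ell|\psi_{b,\ell}(n)|\lesssim2^{-j_b},\tag{3}$$
$$\sum_\ell|\langle x,\psi_{b,\ell}\rangle|\lesssim1\quad\text{for }x\in\Theta.\tag{4}$$
For the Haar basis, (3) is immediate. Bound (4) follows by summation by parts, since each Haar wavelet is a first difference of an array bounded by one and supported in the same square.

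### B. Threshold Levels and Risk

For $0<\varepsilon\le1$, put
$$a_b(\varepsilon):=\max\big(\varepsilon,\sqrt{\varepsilon/N_b}\big).$$
This is the solution $a$ of $\min(a,N_ba^2)=\varepsilon$. Given $G$, let $K:=I-GH$, and let $s_b:=\sigma\|G\psi_b\|_2$ be the noise standard deviation in subband $b$. The next two lemmas are proved in Appendix A.

*Lemma 1:* Let $A\ge1$, and suppose that $s_b\le Aa_b(\varepsilon)$ for all $b$. Suppose also that for each $x\in\Theta$ we can write $Kx=u+v$ with
$$|\langle u,\psi_{b,\ell}\rangle|\le Aa_b(\varepsilon)\ \text{ for all }b,\ell,\qquad\|v\|_2^2\le A^2\varepsilon .$$
Then the thresholds $t_b=16A\sqrt L\,a_b(\varepsilon)$ give $R(\hat x)\lesssim A^2L^2\varepsilon$.

*Lemma 2:* There is a constant $c_1>0$ with the following property. If a ForWaRD estimate has risk at most $\rho\in(0,c_1]$, then $t_b+s_b\lesssim a_b(\rho)$ for all $b$. Further, for all $x\in\Theta$ and all images $B$,
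$$|\langle Kx,B\rangle|\lesssim\sqrt\rho\,\|B\|_2+\sum_ba_b(\rho)\sum_\ell|\langle B,\psi_{b,\ell}\rangle|.\tag{5}$$

We also use the standard two-point bound
$$x\in\Theta,\ \|Hx\|_2\le\sigma\quad\Longrightarrow\quad R_*\gtrsim\|x\|_2^2.\tag{6}$$
It holds because every test between $x$ and $-x$ then has average error probability at least $\mathbb P(\mathcal N(0,1)>1)$.

## III. THE BEST ForWaRD RISK FOR AN ARBITRARY BLUR

Define
$$\omega_b:=\max\{\langle x,\psi_b\rangle:x\in\Theta,\ \|Hx\|_2\le\sigma\},\qquad\Omega:=\max_b\min(\omega_b,N_b\omega_b^2).$$
Each $\omega_b$ is the value of a convex program.

*Proposition 1:* For every $H$, $N$, and $\sigma$,
$$L^{-2}\,\Omega\ \lesssim\ R_F\ \lesssim\ L^4\,\Omega.\tag{7}$$
The constants depend only on those in (3) and (4).

The proof is in Appendix B. Proposition 1 is a tandem counterpart of the single-basis bound [1, Eq. (6)]. When the subbands that matter have at least $1/\omega_b$ elements, it says that the best total *squared* error of ForWaRD is the *unsquared* uncertainty of one wavelet coefficient.

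Since (6) gives $R_*\gtrsim\Omega^2$, we also obtain
$$R_*\le R_F\lesssim L^4\sqrt{R_*}$$
for every blur. Hence, up to logarithms, a well-designed ForWaRD system retains at least half of the minimax exponent.

## IV. BLURS WITH SPECTRAL ZEROS

### A. Framework

From now on, $H$ is the restriction to the grid of a fixed function on $\mathbb T^2$ with $H(-f)=\overline{H(f)}$. We take $\sigma$ sufficiently small and
$$\sigma^{-1}\le N\le\sigma^{-q}$$
for a fixed $q\ge1$. Constants may depend on $H$ and $q$. Let $m\ge1$.

The blur has *straight zeros of order $m$* if $|H(f)|\asymp[d_1(f_1)d_2(f_2)]^m$, where $d_i$ is the distance to a nonempty finite subset of $\mathbb T\setminus\{0\}$. Examples are separable hyperbolic blurs of equal order in both directions, and the $9\times9$ box-car used in [1].

The blur has *curved zeros of order $m$* if
$$|H(f)|\asymp\operatorname{dist}(f,\Gamma)^m,$$
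where $\Gamma\subset\mathbb T^2\setminus\{0\}$ is a nonempty finite union of disjoint smooth simple closed curves whose curvature never vanishes. Two examples with $m=1$ are the following.

1. The out-of-focus response $2J_1(1.5|f|)/(1.5|f|)$ on $[-\pi,\pi]^2$ vanishes on exactly one circle.
2. The average over the discrete disc of radius one has $H(f)=(1+2\cos f_1+2\cos f_2)/5$. Its zero contour is regular, and the curvature is a nonvanishing multiple of $1-\cos f_1\cos f_2>0$.

### B. Strengths of Fourier Shrinkage

*Proposition 2:* For straight zeros of order $m$,
$$\sigma^{2/(2m+1)}\lesssim R_*\le R_F\le R_S\lesssim L^3\sigma^{2/(2m+1)}.$$

The proof is in Appendix C. For these hyperbolic blurs and the class $\Theta$, it confirms the conjecture of [1, Sec. VI-D] up to logarithms. It also shows that ForWaRD is nearly minimax for the box-car.

### C. Limitations of Fourier Shrinkage

*Proposition 3:* For curved zeros of order $m$,
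$$\sigma^{8/(6m+5)}\lesssim R_S\lesssim L^2\sigma^{8/(6m+5)}.\tag{8}$$
In contrast, for each fixed $\delta>0$, there is a ForWaRD estimate with gain $0\le\lambda\le1+\delta$ and
$$R(\hat x)\lesssim L^2\sigma^{3/(2m+2)},\tag{9}$$
where the constant and the admissible range of $\sigma$ depend on $\delta$.

The proof is in Appendix D. The difference between (8) and (9) comes from ringing. A smooth notch of width $\theta$ around $\Gamma$ surrounds a bright pixel with ripples of height about $\theta|n|^{-1/2}$, and the inner ripples survive thresholding. Now let the gain overshoot beside the notch, so that $1-\lambda$ has zero mean across $\Gamma$. The inner ripples then cancel, and the ringing is $O(\theta^{3/2})$ everywhere. The lower bound in (8) shows that no gain confined to $[0,1]$ can reproduce this benefit.

## V. BETWEEN THE WVD AND THE VWD

### A. Framework

A *single-stage estimate with $Q$ channels* has the form
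$$\hat x=\sum_{n\in\mathbb Z_N^2}\Phi_n\big(z(n)\big),\qquad z(n):=\big(G_1y(n),\dots,G_Qy(n)\big).\tag{10}$$
Here, the $G_i$ are filters, and each $\Phi_n$ is an arbitrary measurable map from $\mathbb R^Q$ to images. The *size* of (10) is
$$M:=\sum_n\big(\mathbb E_0\|\Phi_n(z(n))\|_2^2\big)^{1/2},$$
where $\mathbb E_0$ is the expectation under $x=0$. A bound on $M$ only excludes cancellation between enormous terms.

Consider any scheme that filters $y$, applies a scalar rule to each wavelet coefficient, inverts the wavelet transform, and filters again. It has the form (10) with $Q=3L+1$. If the rule is a shrinkage and both filters have responses polynomially bounded in $N$, then $M$ is polynomially bounded too. The WVD, the VWD, and ForWaRD all have this structure.

The form (10) also allows subband-dependent filters, cycle spinning, mirror wavelets, and joint rules on a few neighboring coefficients. It includes convolutional networks with one hidden layer.

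### B. Limitations of Single-Stage Estimates

*Proposition 4:* For curved zeros of order $m$, every single-stage estimate with $Q\le1/\sigma$ channels and finite size $M$ satisfies
$$R(\hat x)\ \gtrsim\ \frac{(\sigma^2/Q)^{3/(4m+4)}}{\log^2\big((1+M)/\sigma\big)}.\tag{11}$$

The proof is in Appendix E. The hard image is a faint needle of texture whose spectrum lies along a short piece of $\Gamma$. A filter matched to its orientation can see it. However, there are many orientations, and a small filter bank misses one of them.

For the estimate (2), orthogonality gives $M\le N\sqrt{R(\hat x)}$ whatever the filter. Thus, (9) and (11) yield
$$R_F\approx\sigma^{3/(2m+2)}.$$
They also show that ForWaRD with overshoot is optimal, up to logarithms, among all single-stage estimates with polylogarithmically many channels and polynomial size.

### C. Comparison With a Convex Program

The obstruction in (11) is due to the architecture.

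*Proposition 5:* For curved zeros of order $m$, there is an estimate, defined by a convex feasibility problem of size polynomial in $N$, with
$$R(\hat x)\lesssim L^{O(1)}\sigma^\nu,\qquad\nu:=\min\Big(\frac4{2m+3},\frac6{4m+3}\Big)>\frac3{2m+2}.$$

The proof is in Appendix F. We use this estimate only for comparison and do not prove that $\nu$ is optimal. For $m=1$, a single-stage estimate of polynomial size needs at least $\sigma^{-2/15}/L^{O(1)}$ channels to match it.

## VI. CONCLUSIONS

For bounded variation images, the best ForWaRD risk under any blur is given by the modulus in (7), up to logarithms. For blurs with zeros, the geometry of the zero set decides whether that risk is nearly minimax. Straight zeros require nothing beyond Fourier shrinkage. Curved zeros reward a small overshoot, and they defeat every single-stage scheme with few channels and polynomial size.

These are worst-case statements. They do not cover parameters selected from the whole observation, or the pilot-based wavelet Wiener filter used in the experiments of [1]. We also do not know whether a post-filter can improve on (7) by a power of $\sigma$ for some blur outside the two families studied here.

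## APPENDIX A
## PROOFS OF THE THRESHOLDING LEMMAS

### A. Proof of Lemma 1

If $z=w+p+e$ with $|p|\le t/2$, then
$$|\eta_t(z)-w|\le2\min(|w|,t)+2|e|.\tag{12}$$
Indeed, if $|z|>t$, the error is at most $t/2+|e|$, and $t/2\le\min(|w|,t)+|e|$. If $|z|\le t$, the error is $|w|\le3t/2+|e|$.

Apply (12) to each coefficient, with $w=\langle x,\psi_{b,\ell}\rangle$ and noise $\xi\sim\mathcal N(0,s_b^2)$. Take
$$p=-\langle u,\psi_{b,\ell}\rangle+\xi\mathbf 1_{\{|\xi|\le t_b/4\}},\qquad e=-\langle v,\psi_{b,\ell}\rangle+\xi\mathbf 1_{\{|\xi|>t_b/4\}}.$$
Since $t_b/4\ge4\sqrt L\,s_b$, we have $\mathbb E\,\xi^2\mathbf 1_{\{|\xi|>t_b/4\}}\lesssim s_b^2N^{-2}\le A^2\varepsilon N^{-2}$. Hence, the terms $e$ contribute $O(A^2\varepsilon)$ in total. By (4), each subband has
$$\sum_\ell\min(w^2,t_b^2)\lesssim\min(t_b,N_bt_b^2)\lesssim A^2L\varepsilon .$$
Summing over the subbands completes the proof. □

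### B. Proof of Lemma 2

Fix $b$, and set $k=\min(N_b,\lfloor c_1/\rho\rfloor)$ and $a=2\sqrt{\rho/k}\lesssim a_b(\rho)$. Let $x$ be $a$ times the sum of $k$ wavelets from subband $b$. Then $\|x\|_2^2=4\rho$ and $\|\nabla x\|_1\lesssim ak\le2\sqrt{c_1}$, so $x\in\Theta$ if $c_1$ is small.

If $t_b\ge2a$, each estimated coefficient is zero or exceeds $2a$ in magnitude. The squared error is then at least $ka^2=4\rho$, a contradiction. Hence, $t_b\lesssim a_b(\rho)$.

If $s_b>t_b$, the MSE at $x=0$ is at least $N_bs_b^2/2$. Therefore, $s_b\le\max(t_b,\sqrt{2\rho/N_b})\lesssim a_b(\rho)$.

Finally, $Kx=(x-\mathbb E\hat x)+\mathbb E(\hat x-Gy)$. The first term has norm at most $\sqrt\rho$. The second has coefficients bounded by $t_b$ in subband $b$. Pairing with $B$ gives (5). □

## APPENDIX B
## RISK FOR AN ARBITRARY BLUR

We prove Proposition 1. Let $S_n$ denote the shift by $n$. The set $\Theta$ is symmetric and shift-invariant. By definition, $0<\Omega\le1$ and $\omega_b\le a_b(\Omega)$ for all $b$, with equality for some $b$.

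### A. Lower Bound

Choose $b$ with $\omega_b=a_b(\Omega)$, and let $B$ attain the maximum that defines $\omega_b$. In each subband $b'$, the coefficients of $B$ are bounded by $\omega_{b'}$. By (4), their energy is $O(\Omega)$. Therefore,
$$\|B\|_2^2\lesssim L\Omega,\qquad\sum_\ell|\langle B,\psi_{b',\ell}\rangle|\lesssim\min\big(1,\sqrt{N_{b'}\Omega}\big).$$

Suppose that a ForWaRD estimate has risk at most $\rho$, where $0<\rho\le c_1\Omega$. Then the right side of (5) is $O(L\sqrt{\rho\Omega})$. By (3), a constant multiple of $\psi_b$ lies in $\Theta$, so
$$\omega_b=\langle\psi_b,B\rangle\lesssim|\langle GH\psi_b,B\rangle|+L\sqrt{\rho\Omega}.$$
Filters commute, and $\|H^*B\|_2=\|HB\|_2\le\sigma$. Hence,
$$|\langle GH\psi_b,B\rangle|\le\sigma\|G\psi_b\|_2=s_b\lesssim a_b(\rho)\le\sqrt{\rho/\Omega}\;\omega_b .$$
Since $\Omega\le\omega_b$, we conclude that $1\lesssim L\sqrt{\rho/\Omega}$. This is the lower bound in (7).

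### B. Upper Bound

Let $\|\cdot\|_\Theta$ be the norm with unit ball $\Theta$. By definition,
$$|\langle x,\psi_b\rangle|\le\omega_b\max(\|x\|_\Theta,\|Hx\|_2/\sigma).$$
Extend this functional from the graph of $H$ to the product space by the Hahn–Banach theorem. We obtain an image $g_b$ with
$$\sup_{x\in\Theta}|\langle x,\psi_b-H^*g_b\rangle|+\sigma\|g_b\|_2\le\omega_b.\tag{13}$$

Averaging the wavelet expansion over all shifts gives
$$x=\sum_b4^{-j_b}\sum_n\langle x,S_n\psi_b\rangle S_n\psi_b .$$
Accordingly, define the filter
$$Gy:=\sum_b4^{-j_b}\sum_n\langle y,S_ng_b\rangle S_n\psi_b,$$
and put $T_{bb'}:=4^{-j_{b'}}\sum_n|\langle\psi_b,S_n\psi_{b'}\rangle|$. By (13) and the triangle inequality, both $|\langle Kx,\psi_{b,\ell}\rangle|$ for $x\in\Theta$ and $s_b=\sigma\|G^*\psi_b\|_2$ are at most $\sum_{b'}T_{bb'}\omega_{b'}$.

The number $T_{bb'}$ is the average over $n$ of $\sum_\ell|\langle S_n\psi_b,\psi_{b',\ell}\rangle|$. Thus, (3) and (4) give
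$$T_{bb'}\lesssim\min(1,2^{j_b-j_{b'}}).$$
Also, $\omega_{b'}\le a_{b'}(\Omega)\le\max(1,2^{j_{b'}-j_b})\,a_b(\Omega)$. Hence, $\sum_{b'}T_{bb'}\omega_{b'}\lesssim La_b(\Omega)$. Lemma 1 with $v=0$, $\varepsilon=\Omega$, and $A\asymp L$ yields the upper bound. □

## APPENDIX C
## STRAIGHT ZEROS

We first record two facts that are also used later. The *density* of a set of frequencies is the fraction of the grid that it contains.

First, the inverse DFT of the samples of a smooth function on $\mathbb T^2$ is the $N$-periodization of its Fourier coefficients. Periodization does not increase the $\ell_1$ norm.

Second, take a small rectangle in $\mathbb T^2$ of any orientation, whose half-sides $\theta_1,\theta_2$ are much larger than $1/N$. Let $\beta$ be a rescaled product of fixed smooth bumps, with values in $[0,1]$, supported in the rectangle and equal to one on its middle half. Its Fourier coefficients are bounded by a constant times
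$$\theta_1\theta_2(1+\theta_1|n\cdot e_1|)^{-2}(1+\theta_2|n\cdot e_2|)^{-2},$$
where $e_1,e_2$ are the axes of the rectangle. The sum of this expression over $\mathbb Z^2$ is $O(1)$. Thus, for a small constant $c$, the real image with DFT $c(\beta(f)+\beta(-f))$ satisfies
$$x\in\Theta,\qquad\|x\|_1\le1,\qquad\|x\|_2^2\asymp\theta_1\theta_2.\tag{14}$$

To prove Proposition 2, let $\theta=\sigma^{2/(2m+1)}$. Use (14) with a rectangle of width $\theta$ and constant length along a zero line. Then $\|Hx\|_2^2\lesssim\theta^{2m+1}=\sigma^2$. After multiplying $x$ by a constant, (6) gives $R_*\gtrsim\theta$.

For the upper bound, take $G=1/H$ where $d_1d_2>\theta$, and $G=0$ elsewhere. Splitting dyadically in $d_1$ shows that $\{d_1d_2\le s\}$ has density $O(sL)$ for $s\ge1/N$.

In a fixed neighborhood of $f=0$, we have $K=0$ and $|G|\lesssim1$. Outside it, the DFTs of $x\in\Theta$ and of $\psi_b$ are $O(1)$, because their gradients have bounded $\ell_1$ norm. Therefore,
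$$\|Kx\|_2^2\lesssim L\theta,\qquad s_b^2\lesssim L\sigma^2\theta^{1-2m}=L\theta^2.$$
Lemma 1 with $u=0$, $\varepsilon=\theta$, and $A\asymp\sqrt L$ completes the proof. □

## APPENDIX D
## SHRINKAGE AND OVERSHOOT FOR CURVED ZEROS

### A. Notch Filters

Each component of $\Gamma$ bounds a convex oval. Let $r(f)$ be the signed distance to $\Gamma$, positive on the outer side of the nearest oval. Fix $r_0$ so small that $r$ is smooth on the tube $|r|\le3r_0$, the tube avoids the origin, and the parallel curves in it have curvature bounded away from zero. Since $\Gamma=-\Gamma$, the function $r$ is even. The set $|r|\le\theta$ has density $O(\theta)$ for $\theta\ge1/N$, and density $\asymp\theta$ when $N\theta$ is large.

Let $\chi$ be a smooth even frequency response with values in $[0,1]$, supported in the tube and equal to one for $|r|\le2r_0$. As $\chi$ vanishes near the origin, it is a combination of the two difference filters with smooth frequency responses as coefficients. Hence,
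$$\|\chi x\|_1\lesssim\|\nabla x\|_1.\tag{15}$$

Fix a real $\varphi\in C_c^\infty(\mathbb R)$ equal to one on $[-1,1]$. For small $\theta$, let $K_\theta:=\varphi(r/\theta)$ on the tube and zero elsewhere. Let $\kappa_\theta$ be its impulse response, and let $|n|$ be the distance from $n$ to $0$ in $\mathbb Z_N^2$.

*Lemma 3:* For small $\theta\ge N^{-2/3}$,
$$\|\kappa_\theta\|_2\lesssim\theta^{1/2},\qquad\|\kappa_\theta\|_1\lesssim\theta^{-1/2},\qquad|\kappa_\theta(n)|\lesssim\theta(1+|n|)^{-1/2}.$$
If $\int\varphi=0$, then also $\|\kappa_\theta\|_\infty\lesssim\theta^{3/2}$.

*Proof:* The first bound follows from the density of the support. Let $k(n)$, $n\in\mathbb Z^2$, be the Fourier coefficients of $K_\theta$. Derivatives of $K_\theta$ of order $i$ are $O(\theta^{-i})$ and are supported on a set of area $O(\theta)$. Thus,
$$\sum_n(1+\theta|n|)^4k(n)^2\lesssim\theta,\qquad|k(n)|\lesssim\theta(\theta|n|)^{-3}.$$
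The first inequality and Cauchy–Schwarz give the $\ell_1$ bound. The second shows that periodization changes $k$ on $[-N/2,N/2]^2$ by $O(\theta(\theta N)^{-3})=O(\theta/N)$. It therefore suffices to prove the pointwise bounds for $k$.

In normal coordinates,
$$k(n)=\theta\int\varphi(s)\,\mu_{\theta s}(n)\,ds,$$
where $\mu_r(n)$ is $(2\pi)^{-2}$ times the integral of $e^{in\cdot f}$ over the parallel curves at distance $r$. Stationary phase on a curve of nonvanishing curvature [11, Ch. VIII] gives, uniformly in $r$,
$$|\mu_r(n)|\lesssim(1+|n|)^{-1/2},\qquad|\partial_r\mu_r(n)|\lesssim(1+|n|)^{1/2}.$$
For the second bound, differentiation in $r$ keeps the phase and produces an amplitude whose derivatives are all $O(1+|n|)$.

The first bound gives $|k(n)|\lesssim\theta(1+|n|)^{-1/2}$, which is $O(\theta^{3/2})$ for $|n|\ge1/\theta$. If $\int\varphi=0$, we may replace $\mu_{\theta s}$ by $\mu_{\theta s}-\mu_0$. For $|n|\le1/\theta$, this gives $|k(n)|\lesssim\theta^2(1+|n|)^{1/2}\lesssim\theta^{3/2}$. □

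### B. Upper Bounds in Proposition 3

Set $G=(1-K_\theta)/H$, with $G=0$ for $|r|\le\theta$. Then $K=K_\theta=\chi K_\theta\chi$ and $|G|\lesssim\max(\theta,\operatorname{dist}(f,\Gamma))^{-m}$. By (15), the DFT of $\psi_b$ is $O(1)$ on $|r|\le2r_0$. Summing over dyadic distances from $\Gamma$ gives
$$s_b\lesssim\sigma\theta^{1/2-m}.\tag{16}$$

For (9), choose $-\delta\le\varphi\le1$ with $\int\varphi=0$, and let $\theta=\sigma^{1/(m+1)}$. For $x\in\Theta$,
$$|\langle Kx,\psi_{b,\ell}\rangle|\le\|\kappa_\theta\|_\infty\|\chi x\|_1\|\chi\psi_{b,\ell}\|_1\lesssim\theta^{3/2}.$$
The bound (16) is also $\theta^{3/2}$. Lemma 1 with $\varepsilon=\theta^{3/2}$ and constant $A$ gives (9).

For (8), choose $0\le\varphi\le1$ and $\theta=\sigma^{6/(6m+5)}$. Split $\kappa_\theta=\kappa'+\kappa''$, where $\kappa''$ is the restriction to $|n|\le\theta^{-2/3}$. Lemma 3 gives
$$\|\kappa'\|_\infty\lesssim\theta^{4/3},\qquad\|\kappa''\|_2^2\lesssim\theta^{4/3}.$$
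Put $u=\chi(\kappa'*\chi x)$ and $v=\chi(\kappa''*\chi x)$, where $*$ is circular convolution. By (15), the wavelet coefficients of $u$ and the energy of $v$ are $O(\theta^{4/3})$. So is (16). Lemma 1 with $\varepsilon=\theta^{4/3}$ gives the upper bound in (8).

### C. Lower Bound in Proposition 3

Let $0\le\lambda\le1$, and put $\rho:=\max(R(\hat x),\sigma)$. We may assume that $\rho$ is below any fixed small constant. Apply (5) with $x$ equal to one quarter of the unit impulse, and with $B=\kappa_{\sqrt\rho}$ for a profile $0\le\varphi\le1$.

By (3), $\sum_\ell|\langle B,\psi_{b,\ell}\rangle|\lesssim2^{-j_b}\|B\|_1$. Since $N\ge1/\rho$,
$$\sum_b2^{-j_b}a_b(\rho)\lesssim\rho+L\sqrt\rho/N\lesssim\rho .$$
Thus, (5) and Lemma 3 give
$$N^{-2}\sum_f(1-\lambda(f))K_{\sqrt\rho}(f)\lesssim\sqrt\rho\,\rho^{1/4}+\rho\,\rho^{-1/4}=2\rho^{3/4}.\tag{17}$$

Every summand in (17) is nonnegative. This is the only use of the restriction on $\lambda$. Let $\theta=A\rho^{3/4}\le\sqrt\rho$, where $A$ is a large constant. The set $|r|\le\theta$ has density $\asymp\theta$, and $K_{\sqrt\rho}=1$ on it. By (17), we have $\lambda\ge1/2$ on at least half of its grid points, and there $|G|\gtrsim\theta^{-m}$.

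Comparing the total noise energy with Lemma 2, we obtain
$$\sigma^2N^2\theta^{1-2m}\lesssim\sigma^2\sum_f|G(f)|^2=\sum_bN_bs_b^2\lesssim N^2\rho^2+L\rho\lesssim N^2\rho^2.$$
Hence, $\sigma\lesssim\rho\,\theta^{m-1/2}\asymp\rho^{(6m+5)/8}$. For small $\sigma$, this forces $\rho>\sigma$, so $\rho=R(\hat x)$. The lower bound in (8) follows. □

## APPENDIX E
## LOWER BOUND FOR SINGLE-STAGE ESTIMATES

We prove Proposition 4, writing $R=R(\hat x)$. Replace the impulse responses of the $G_i$ by an orthonormal basis of their span, and absorb the change of coordinates into the $\Phi_n$. This leaves $\hat x$ and $M$ unchanged and does not increase $Q$. Under $x=0$, each $z(n)/\sigma$ is now a standard Gaussian vector.

### A. An Orientation Missed by the Filter Bank

Set $\theta=c_2(\sigma^2/Q)^{1/(2m+2)}$, where $c_2$ is a small constant. Since $\theta\ge c_2\sigma^{3/4}$, the product $N\theta$ is large.

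Choose $D\asymp\theta^{-1/2}$ points of $\Gamma$ at mutual distances at least $4\theta^{1/2}$. At each, center a rectangle with half-sides $\theta^{1/2}$ along the tangent and $\theta$ along the normal. These rectangles are disjoint and lie within $O(\theta)$ of $\Gamma$. Since $\sum_iN^{-2}\sum_f|G_i(f)|^2\le Q$, one of them, say $T$, satisfies
$$\sum_iN^{-2}\sum_{f\in T\cup(-T)}|G_i(f)|^2\le2Q/D .$$

Let $x$ be the image (14) for $T$, and put $e:=\|x\|_2$. Then $e^2\asymp\theta^{3/2}$ and $\|Hx\|_2\lesssim\theta^me$. By Cauchy–Schwarz in frequency, at every pixel,
$$\sigma^{-2}\sum_i|G_iHx(n)|^2\le\frac{2Q\|Hx\|_2^2}{D\sigma^2}\lesssim\frac{Q\theta^{2m+2}}{\sigma^2}=c_2^{2m+2}.\tag{18}$$
Fix $c_2$ so that the left side is at most $1/4$. The same bound holds for all shifts of $x$.

We may assume that $R\le e^2$, since otherwise (11) holds. For $|t|\le1$, define
$$F(t):=\frac1{e^2N^2}\sum_{a\in\mathbb Z_N^2}\mathbb E\big\langle\hat x(tHS_ax+\sigma\gamma),\,S_ax\big\rangle .$$
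Every $tS_ax$ lies in $\Theta$, so
$$|F(t)-t|\le\sqrt R/e.\tag{19}$$

### B. The Slope at Zero

Differentiating the Gaussian density gives
$$F'(0)=\frac{\mathbb E\langle\hat x(\sigma\gamma),P\gamma\rangle}{\sigma e^2},\qquad P\gamma:=N^{-2}\sum_a\langle\gamma,HS_ax\rangle S_ax .$$
The filter $P$ has response $N^{-2}|X|^2\overline H$. Since $|X|\le\|x\|_1\le1$,
$$\mathbb E\|P\gamma\|_2^2=N^{-4}\sum_f|X|^4|H|^2\le N^{-2}\|Hx\|_2^2 .$$
Also, $\mathbb E\|\hat x(\sigma\gamma)\|_2^2\le R\le e^2$. Hence, $|F'(0)|\lesssim\theta^m/(\sigma N)\le\theta^m$. For small $\sigma$,
$$|F'(0)|\le1/2.\tag{20}$$

### C. Polynomial Approximation

Let $\zeta$ be a standard Gaussian vector, and let $\phi(\zeta)$ be square-integrable. Write $\mathrm{He}_k$ for the Hermite polynomials, which have squared norm $k!$. Expanding the likelihood ratio gives, for $u\ne0$,
$$\mathbb E\,\phi(\zeta+tu)=\sum_{k\ge0}\frac{(t|u|)^k}{k!}\,\mathbb E\big[\phi(\zeta)\,\mathrm{He}_k(\zeta\cdot u/|u|)\big].$$
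The coefficient of $t^k$ is therefore at most $|u|^k(\mathbb E\phi^2)^{1/2}$ in magnitude. This last statement also holds for $u=0$.

Apply it to $\phi(\zeta)=\langle\Phi_n(\sigma\zeta),S_ax\rangle/e^2$ for each $a$ and $n$. The corresponding shifts satisfy $|u|\le1/2$ by (18). Thus,
$$F(t)=\sum_{k\ge0}F_kt^k,\qquad|F_k|\le2^{-k}M/e .$$

For $d\ge1$, put $p(t):=\sum_{k\le d}F_kt^k-t$. By (19) and (20),
$$\max_{|t|\le1}|p(t)|\le\frac{\sqrt R+2^{-d}M}e,\qquad|p'(0)|\ge\frac12 .$$
Bernstein's inequality states that $|p'(0)|\le d\max_{|t|\le1}|p(t)|$ for polynomials of degree at most $d$. Since $e\gtrsim\sigma$, we can choose $d\asymp\log((1+M)/\sigma)$ with $d\,2^{-d}M/e\le1/4$. Then $\sqrt R\ge e/(4d)$, which is (11). □

## APPENDIX F
## THE COMPARISON ESTIMATE

### A. Construction

We use $r$ and $\chi$ from Appendix D, decreasing $r_0$ if necessary. Partition the tube $|r|\le2r_0$ into finitely many patches, each contained in a square of side less than one. We can arrange that on each patch, after possibly exchanging coordinates,
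$$|f_2-g(f_1)|\lesssim|r(f)|,$$
where $g$ is smooth on the side of the square and $|g''|\gtrsim1$.

For $\theta=2^{-i}r_0\ge\sigma$ with $i\ge0$, a *shell* is the part of a patch on which $\theta<|r|\le2\theta$. There are $O(L)$ shells. For each dyadic $\alpha\in[\theta^{1/2}/2,1]$, divide the shell into *arcs* according to the intervals $f_1\in[k\alpha,(k+1)\alpha)$. Each arc has density $O(\alpha\theta)$.

Let $P_E$ be the projection onto a set $E$ of frequencies, and let $U:=\{\operatorname{dist}(f,\Gamma)>2r_0\}$. Define $\hat x$ as the point $x'\in\Theta$ of least norm that satisfies
$$\|H^{-1}P_E(y-Hx')\|_\infty\le C\sigma\sqrt{L\alpha\theta^{1-2m}}\quad\text{for every arc }E,\tag{21}$$
$$|\langle H^{-1}P_U(y-Hx'),\psi_{b,\ell}\rangle|\le C\sigma\sqrt L\quad\text{for all }b,\ell.\tag{22}$$
Set $\hat x=0$ if there is no such point.

There are polynomially many constraints. At $x'=x$, each bounds a Gaussian variable by a multiple of $\sqrt L$ standard deviations. For a large constant $C$, the true image is therefore feasible with probability at least $1-1/N$. The complementary event contributes at most $4\sigma$ to the risk.

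### B. Reduction to One Shell

Assume that $x$ is feasible. Put $v=\hat x-x\in2\Theta$ and $e=\|v\|_2$. By (22) and (4),
$$\|P_Uv\|_2^2=\langle P_Uv,v\rangle\lesssim L^{3/2}\sigma .$$
The frequencies outside $U$ and outside all shells have density $O(\sigma)$. By (15), they contribute $O(\sigma)$ to $e^2$.

Thus, either $e^2\lesssim L^{3/2}\sigma$, which suffices because $\nu<1$, or the projection $w$ of $v$ onto some shell satisfies $\|w\|_2^2\gtrsim e^2/L$. In the latter case, Hölder's inequality and (15) give
$$\|w\|_2^2=\langle w,\chi v\rangle\le\|w\|_4\|\chi v\|_1^{1/2}\|\chi v\|_2^{1/2}\lesssim\|w\|_4\,e^{1/2}.$$
Hence,
$$e^6\lesssim L^4\|w\|_4^4.\tag{23}$$

### C. Bounding the Fourth Moment

Write $w=\sum_kw_k$ according to the arcs of length $\alpha$. Split $w^2=\sum w_kw_{k'}$ into a near part, with $|k-k'|\le1$, and a far part. The far part is absent when $\alpha=1$.

The spectra of the near products have bounded overlap in the first coordinate. So the near part has energy
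$$\lesssim\sum_k\|w_k\|_4^4\le e^2\max_k\|w_k\|_\infty^2 .$$

For the far part, fix $\xi$ and count the grid pairs $f+f'=\xi$ in the shell with $|f_1-f_1'|\ge\alpha$. They satisfy
$$g(f_1)+g(\xi_1-f_1)=\xi_2+O(\theta).$$
The allowed $f_1$ lie in two intervals, on each of which the derivative of the left side has magnitude $\gtrsim\alpha$. Hence, there are $O(N\theta/\alpha)$ choices of $f_1$, and $O(N\theta)$ choices of $f_2$ for each. Cauchy–Schwarz and Parseval's identity bound the energy of the far part by $O(\theta^2e^4/\alpha)$.

Combining these bounds with (23),
$$e^4\lesssim L^4\Big(\frac{\theta^2e^2}\alpha\mathbf 1_{\{\alpha<1\}}+\max_k\|w_k\|_\infty^2\Big).\tag{24}$$
Further, Cauchy–Schwarz and (21) give
$$\|w_k\|_\infty^2\lesssim\min\big(\alpha\theta e^2,\ L\sigma^2\alpha\theta^{1-2m}\big).$$

First take $\alpha\asymp\theta^{1/2}$ in (24). This yields
$$e^2\lesssim L^4\theta^{3/2}.\tag{25}$$
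Next take a dyadic $\alpha\asymp\min(1,AL^4\theta^2/e^2)$, rounding upward, where $A$ is a large constant. This choice is admissible by (25). The first term in (24) is then absent or can be absorbed on the left. Hence,
$$e^4\lesssim L^9\sigma^2\theta^{1-2m}\min(1,\theta^2/e^2).$$

If $\theta\ge e$, or if $m\le3/2$, this implies $e^{2m+3}\lesssim L^9\sigma^2$. Otherwise, it gives $e^6\lesssim L^9\sigma^2\theta^{3-2m}$ with a negative power of $\theta$, and (25) yields $e^{2+8m/3}\lesssim L^{O(1)}\sigma^2$. In all cases, $e^2\lesssim L^{O(1)}\sigma^\nu$, which proves Proposition 5. □
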